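# Random wiring, ON/OFF domains, and the pinwheels of the unsmoothed orientation map

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical wiring model derives the orientation map of the primary visual cortex (V1) from the mosaic of ON and OFF retinal ganglion cells (RGCs). Its pinwheels have been counted after thresholding and smoothing, and for a few families of mosaics. Here, we ask whether the wiring itself obeys layout laws that hold across mosaics. We study the unsmoothed map of orientations preferred at low spatial frequency. For every mosaic and every range of the Gaussian wiring rule, this map is determined by the map of ON/OFF dominance. A bounded ON or OFF domain with a regular border and $h$ holes carries a net pinwheel charge of exactly $1-h$.

In the dipole limit of vanishing wiring range, we find the position and sign of every pinwheel for every mosaic in general position. For stationary mosaics in this limit, three counts follow. If polarities are pairwise uncorrelated and balanced given the cell positions, there are exactly $3/2$ pinwheels per RGC, however the cells are arranged. If the ON and OFF mosaics are independent, the count has an explicit lower bound in terms of their densities and nearest neighbor distances. For hexagonal Moiré mosaics with vanishing mismatch, the number per RGC tends to $1+(\pi-4\arctan(1/\sqrt{12}))/\sqrt3\approx2.165$. In these cases the pinwheel number is tied to the number of ganglion cells, not to the number of hypercolumns.

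## Author Summary

Neurons in the visual cortex of carnivores and primates are arranged by the edge orientation they prefer. All orientations meet at points called pinwheels. One hypothesis holds that this arrangement is inherited from the retinal cells that signal light and dark. Testing it has required a guess about how these cells are placed, followed by filtering of the predicted map. We remove both steps. In a standard model, the net pinwheel charge of a light- or dark-dominated cortical patch is fixed by its topology. When each cortical neuron samples only its closest retinal inputs, pinwheels can be located by drawing circles through triples of retinal cells. If light and dark labels are assigned by coin flips, there are then three pinwheels for every two cells.

## Introduction

A feedforward projection can impose the spatial structure of a sensory sheet on its target. How much of cortical architecture arises in this way? For orientation preference in V1, Soodak [1] proposed a concrete answer, later developed by Ringach and Paik [2–4]. A cortical neuron sums a few nearby ON and OFF inputs, and their relative positions set its preferred orientation. If the two cell types form slightly mismatched hexagonal lattices, Moiré interference produces a periodic map [4].

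This proposal can be tested quantitatively because pinwheel layouts obey species-invariant laws. Most prominently, the number $\rho$ of pinwheels per squared column spacing $\Lambda^2$ is close to $\pi$ [5]. Schottdorf et al. [6] obtained a closed formula for the orientation map of two hexagonal mosaics and found $\rho=2\sqrt3$ for its lowest Fourier modes. Their simulations with disordered lattices and interacting point processes also exceeded the experimental range, which ends at $3.42$. Related studies found neither long-range order nor suitable dipole correlations in measured retinas [7,8].

These counts concern filtered maps. The map that the wiring produces directly is much finer, and it is described in [6] as a parcellation. To our knowledge, its pinwheels have been neither located nor counted. Later experiments and simulations have linked orientation preference to the cortical arrangement of ON and OFF inputs [9–12], but we know of no exact law relating the two. Does random wiring have layout invariants of its own?

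Here, we show that it does. First, we express the orientation formula of [6] through the ON/OFF dominance map and obtain a topological sum rule. Next, we give a geometric rule for every pinwheel in the dipole limit. Finally, we use this rule to count pinwheels for random polarities, for independent ON and OFF mosaics, and for Moiré mosaics.

The localization of zeros adapts Viro's method for polynomial systems, in the form given by Sturmfels [13] and by Bihan, Santos and Spaenlehauer [14]. The average over polarities uses Wendel's sign-flipping argument [15]. Related upper bounds for systems with independent Gaussian coefficients appear in [16].

## Results

### The statistical wiring model without smoothing

We identify retinal and cortical positions through the retinotopic map and write them as complex numbers. A *mosaic* is a set of cell positions $x$ with polarities $\epsilon_x=+1$ (ON) or $-1$ (OFF). We assume that every open half-plane contains a cell, and that the number of cells within distance $R$ of the origin is bounded by a polynomial in $R$.

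As in [6], RGC receptive fields are Gaussians of width $\sigma_r$. The cortical neuron at $y$ sums them with weights

$$w_x(y)=\exp\left(-|x-y|^2/2\sigma^2\right),$$

where $\sigma$ is the wiring range. Its response amplitude to a grating with wave vector $k$ is proportional to $e^{-\sigma_r^2|k|^2/2}|G_y(k)|$, with

$$G_y(k)=\sum_x\epsilon_xw_x(y)\,e^{-ik\cdot x}.$$

The response to uniform illumination is proportional to the *dominance map* $F(y)=G_y(0)$. The connected components of $\{F>0\}$ and $\{F<0\}$ are the *ON domains* and *OFF domains*.

The closed formula of [6] takes the preferred wave vector direction $\vartheta(y)$ to maximize the quadratic term of $|G_y(k)|^2$ at $k=0$. For any mosaic, this gives $\vartheta=\frac12\arg z$, where

$$z(y)=\sum_{\{a,b\}}C_{ab}\,w_a(y)w_b(y),\qquad C_{ab}=-\epsilon_a\epsilon_b\,(a-b)^2,\tag{1}$$

and the sum runs over unordered pairs of cells (see Methods). *Pinwheels* are the zeros of $z$. The *charge* in a region is half the winding number of $z$ along its oriented boundary.

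Simulations commonly use a different, center-of-mass definition [3,6], namely $\frac12\arg\mu$ with

$$\mu(y)=\int|G_y(k)|\,e^{-\sigma_r^2|k|^2/2}\,|k|\,e^{2i\arg k}\,d^2k.$$

We will see that both definitions place the same charges at the same positions in the dipole limit.

### The pinwheel charge of an ON or OFF domain

We first asked what can be said without any knowledge of the mosaic. Write $\mathcal D=\partial_1+i\partial_2$.

**Theorem 1.** *For every mosaic and every $\sigma>0$,*

$$z=\sigma^4\left[(\mathcal DF)^2-F\,\mathcal D^2F\right].\tag{2}$$

*If a bounded ON or OFF domain has $h$ holes and $\nabla F\ne0$ on its border, its net charge is $1-h$.*

The mosaic thus affects the orientation map only through $F$. On a regular ON/OFF border, the preferred edge runs parallel to the border. Inside a domain, $z=-\sigma^4F^2\,\mathcal D^2\log|F|$, so pinwheels are the umbilics of $\log|F|$ in the sense of [17]. If all zeros are simple, every such domain without holes contains exactly two more positive than negative pinwheels.

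### Pinwheel positions in the dipole limit

The model is normally used with $\sigma$ well below the cell spacing, for instance 20 µm against 170 µm in [6]. We therefore next considered the *dipole limit* $\sigma\to0$.

A *site* is the center of a circle that passes through at least three cells and has at most one cell inside. Sites are the vertices of the order-two Voronoi diagram [18]. For a circle through three cells $a,b,c$, in counterclockwise order, we define angles $\alpha_a,\alpha_b,\alpha_c$ as follows.

- At an *empty site*, no cell is inside and $abc$ is a Delaunay triangle. Here $\alpha_a$ is its exterior angle at $a$.
- At an *occupied site*, one cell $p$ is inside. Here $\alpha_a$ is the counterclockwise angle from $b$ to $c$ as seen from $p$.

The other two angles are defined cyclically. A mosaic is *in general position* if each site circle passes through exactly three cells and none of these angles is a multiple of $90^\circ$. A site is *active* if

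$$\epsilon_a\sin2\alpha_a,\qquad\epsilon_b\sin2\alpha_b,\qquad\epsilon_c\sin2\alpha_c\tag{3}$$

all have the same sign.

**Theorem 2.** *Consider a mosaic in general position and a closed disc with no site on its boundary. For all sufficiently small $\sigma$, the zeros of $z$ in the disc are simple and correspond one-to-one to the active sites in it. Each zero lies within $O(\sigma^2)$ of its site and has charge*

$$q=\tfrac12\operatorname{sgn}\left(\sin2\alpha_a\,\sin2\alpha_b\,\sin2\alpha_c\right).\tag{4}$$

*Moreover, $\mu$ does not vanish on the boundary of the disc and has the same winding number there as $z$.*

Cell positions therefore determine where a pinwheel can occur and what sign it would have. Polarities only decide whether it is present. For Delaunay triangles the rule is particularly simple:

- An acute triangle carries a negative pinwheel if its three cells have the same polarity.
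- An obtuse triangle carries a positive pinwheel if the cell at the obtuse angle differs in polarity from both others.
- No other triangle carries a pinwheel.

### Three pinwheels for every two ganglion cells

From now on, a *stationary mosaic* is a random mosaic with a translation-invariant law and finite cell density $\lambda$ that is almost surely in general position. Let $n$ be the mean number of active sites per unit area. By Theorem 2, $n$ is the density of the limiting pinwheel pattern. By Fatou's lemma, the mean number of zeros of $z$ or $\mu$ per unit area has lower limit at least $n$ as $\sigma\to0$.

Two cells are *Gabriel neighbors* [19] if the disc having them as a diameter contains no other cell. Let $g$ be the mean number of Gabriel neighbors of like polarity per cell.

**Theorem 3.** *In every stationary mosaic, positive and negative active sites are equally dense, and*

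$$|2-g|\,\lambda\le n\le6\lambda.\tag{5}$$

*If $\epsilon_a\epsilon_b$ has mean zero for all distinct cells, conditionally on the positions, then*

$$n=\tfrac32\lambda.\tag{6}$$

The constant $3/2$ is the same for perturbed lattices, repulsive point processes and clustered patterns, provided polarities are assigned as stated. In particular, it applies to two independent Poisson mosaics of equal density.

### Pinwheels from independent ON and OFF mosaics

Retinal polarities are not uncorrelated, because cells of like type keep their distance. The two mosaics are, however, nearly independent of each other [20]. Can regularity within each mosaic suppress pinwheels? To answer this, we calculated the density $n_o$ of active obtuse triangles.

Choose a typical ON cell $a$ and a uniformly random direction. Follow the ray from $a$ to the boundary of its Voronoi polygon in the ON mosaic alone. Let $R_+$ be the length of the ray. Let $2\psi_+\in(0,\pi]$ be the angle subtended at its endpoint by $a$ and the ON cell across that boundary. Draw $(R_-,\psi_-)$ independently from the OFF mosaic, and let $(R,\psi)$ belong to the shorter ray.

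**Theorem 4.** *Suppose that the ON and OFF cells of a stationary mosaic form independent processes with densities $\lambda_+,\lambda_->0$. Then*

$$n_o=2\pi\lambda_+\lambda_-\left\langle R^2(1-\psi\cot\psi)\right\rangle.\tag{7}$$

*Let $D$ be the smaller of two independently drawn nearest neighbor distances, one within each mosaic. Then*

$$n\ \ge\ 2n_o\ \ge\ \frac\pi3\,\lambda_+\lambda_-\langle D^2\rangle.\tag{8}$$

No isotropy is assumed. In fact, $n_o$ does not depend on the angle between the two mosaics, although this angle controls the Moiré period. The theorem covers the lattices of [6] with uncorrelated or correlated Gaussian disorder of any strength, once they are given independent uniform offsets.

For comparison with experiment, take the densities $\lambda_\pm=2/(\sqrt3r^2)$ of hexagonal lattices with spacing $r$. Take the column spacing $\Lambda=\frac{\sqrt3}2Sr$, where $S$ is the Moiré scaling factor. Then Eq. (8) reads

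$$\rho=n\Lambda^2\ \ge\ \frac\pi3\,S^2\,\frac{\langle D^2\rangle}{r^2}.\tag{9}$$

With $S=8.2$, as in [4,6], a minimum like-type distance of $r/2$ forces $\rho>17$. Reaching $\rho\le3.42$ would require a root mean square $D$ below $0.23r$. Even Poisson mosaics have a value of $0.37r$.

### Pinwheels of the Moiré interference pattern

Finally, we returned to the crystalline mosaics for which the unsmoothed map was first derived.

**Theorem 5.** *Let the ON and OFF cells form hexagonal lattices with spacings $r,r'$, relative angle $\Delta\alpha$, and independent uniform offsets. As $r'/r\to1$ and $\Delta\alpha\to0$,*

$$\frac n\lambda\ \longrightarrow\ 1+\frac{\pi-4\arctan(1/\sqrt{12})}{\sqrt3}\approx2.165.\tag{10}$$

An area $\Lambda^2$ contains asymptotically $\sqrt3S^2$ cells, so $\rho\approx3.75\,S^2$ for large $S$. At $S=8.2$ this leading term is about 250, against $3.46$ for the smoothed pattern.

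The calculation also shows that independence cannot be dropped from Theorem 4. Two aligned hexagonal lattices locked at a suitable relative offset have no active sites at all.

## Discussion

In this study, we examined the pinwheels that statistical wiring produces before any filtering. We found a sum rule valid at every wiring range, and a complete geometric description in the dipole limit.

### A prediction that requires no retinal data

Schottdorf et al. [6] identified the joint measurement of a retinal mosaic and its cortical map as the decisive test of random wiring. Theorem 1 offers a test within the cortex. Luminance polarity can be mapped [9,21], and Eq. (2) then predicts the low-frequency orientation map in retinotopic coordinates with no free parameter. The prediction survives linear Gaussian pooling of receptive fields across the cortex, which only increases $\sigma$. It need not survive thresholding or recurrent amplification, so it is best tested on thalamic input.

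### The role of smoothing

For independent, regularly spaced mosaics, Eq. (9) shows that the limiting number of pinwheels per hypercolumn grows in proportion to the number of RGCs per hypercolumn. The closeness of $2\sqrt3$ to $\pi$ is thus a property of the filtered pattern. To leading order, that pattern has only about 1.4% as many pinwheels as the wiring supplies at $S=8.2$. A developmental account that starts from this map needs a further process, such as pinwheel annihilation [22], to remove the excess.

Tuning near occupied sites becomes weak as $\sigma\to0$, because one cell dominates the input. The pinwheels counted in Eq. (7), however, lie where three cells contribute comparably and two ON/OFF dipoles meet.

### Limits of the present analysis

The counts describe the pattern obtained by letting $\sigma\to0$ in bounded regions. If the area is sent to infinity first, we have proved only the corresponding lower bounds. We give no error estimate at a fixed $\sigma$. For the center-of-mass definition, additional pinwheels of zero net charge might shrink onto a site.

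The point process of [20] includes a small exclusion zone between ON and OFF somata, and the process of [8] correlates the two mosaics by design. Theorems 1 and 2 and Eq. (5) allow such dependence, but Theorem 4 does not.

## Methods

### The orientation field and the dominance map

Expanding $|G_y(k)|^2$ in $k$ gives

$$|G_y(k)|^2=F^2-\sum_{\{a,b\}}\epsilon_a\epsilon_bw_aw_b\,\big(k\cdot(a-b)\big)^2+O(|k|^4).$$

Since $2(k\cdot d)^2=|k|^2|d|^2+\operatorname{Re}(\bar k^2d^2)$, the direction-dependent part of the quadratic term is $\frac12\operatorname{Re}(\bar k^2z)$. It is largest at $\arg k=\frac12\arg z$, which gives Eq. (1). A radial Gaussian envelope does not change this direction.

Writing $a-b=(a-y)-(b-y)$ in Eq. (1) yields

$$z=\Big(\sum_x\epsilon_xw_x\,(x-y)\Big)^2-F\sum_x\epsilon_xw_x\,(x-y)^2.$$

Now $\sigma^2\mathcal Dw_x=(x-y)w_x$ and $\mathcal Dy=0$, so $\sigma^4\mathcal D^2w_x=(x-y)^2w_x$. This proves Eq. (2).

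On a regular border, $z=\sigma^4(\mathcal DF)^2$, and $\mathcal DF$ is a nonzero normal vector. The normal makes one positive turn along the outer boundary and one negative turn along the boundary of each hole. Hence $z$ has winding number $2(1-h)$, which proves Theorem 1.

### Zeros in the dipole limit

**Leading pairs.** Put $Q_{ab}(y)=|a-y|^2+|b-y|^2$, so that $w_aw_b=e^{-Q_{ab}/2\sigma^2}$. Fix $y_0$, and call a pair *leading* if it minimizes $Q_{ab}(y_0)$. By local finiteness, a positive gap separates the leading pairs from the others. Also, $|Q_{ab}(y)-Q_{ab}(y_0)|$ is at most a constant times $|y-y_0|(1+Q_{ab}(y_0))$ near $y_0$.

There are thus a disc $U$ about $y_0$ and a $\delta>0$ such that, on $U$, each non-leading $Q_{ab}$ exceeds each leading one by at least $\delta(1+Q_{ab}(y_0))$. By polynomial growth, the non-leading terms of Eq. (1) and their gradients sum to $O(e^{-\delta/4\sigma^2})$ times any leading weight, uniformly on $U$.

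There are three leading pairs at a site, and one or two elsewhere. If there are two, they have the form $\{p,a\},\{p,b\}$, where $p$ is the only cell inside a circle about $y_0$ through $a$ and $b$. Move the center along the bisector of $ab$ in either direction, keeping $a,b$ on the circle. Every open half-plane contains infinitely many cells, so a third cell, possibly $p$, eventually reaches the circle. The two pairs therefore tie along a segment whose endpoints are sites at which both are leading.

**Coefficients at a site.** Label the leading pairs by $a,b,c$. At an empty site, label $a$ denotes $\{b,c\}$, and we put $d_a=c-b$ and $m_a=b+c$, cyclically. At an occupied site, it denotes $\{p,a\}$, and we put $d_a=a-p$ and $m_a=p+a$. In both cases:

- The coefficients are $C_j=\pm\epsilon_jd_j^2$, with a common sign.
- The angle from $d_b$ to $d_c$ is $\alpha_a$, and cyclically.
- The triangle $m_am_bm_c$ is counterclockwise.

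With $[u,v]=\operatorname{Im}(\bar uv)$, we obtain

$$[C_b,C_c]=\epsilon_b\epsilon_c\,|d_b|^2|d_c|^2\sin2\alpha_a,\tag{11}$$

and cyclically. By general position, any two leading coefficients are linearly independent over the reals. The same then holds on the segments between sites. Near any point that is not a site, the leading terms therefore cannot cancel, and $z$ has no zeros for small $\sigma$.

Up to scale, the only real linear relation among the three coefficients at a site is

$$[C_b,C_c]\,C_a+[C_c,C_a]\,C_b+[C_a,C_b]\,C_c=0.$$

By Eq. (11), the origin lies in the interior of their convex hull if the site is active. Otherwise it lies outside the closed hull.

**The zero near a site.** At a site $v$, put $y=v+\sigma^2\xi$ and divide $z$ by the sum of the leading weights. The result is

$$\sum_jt_j(\xi)\,C_j+E_\sigma(\xi),\qquad t_j(\xi)=\frac{e^{m_j\cdot\xi}}{\sum_le^{m_l\cdot\xi}},$$

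where $E_\sigma$ and its $\xi$-gradient tend to zero uniformly for $y\in U$. An inactive site thus has no zero in $U$ for small $\sigma$.

The map $\xi\mapsto\sum_jt_jm_j$ is a diffeomorphism onto the open triangle $m_am_bm_c$. It preserves orientation, being the gradient of $\log\sum_je^{m_j\cdot\xi}$, whose Hessian is positive definite. At an active site, $\sum_jt_jC_j$ is its composition with an invertible affine map. It therefore has a single, nondegenerate zero $\xi_*$, and it is bounded away from zero outside any neighborhood of $\xi_*$.

It follows that $z$ has exactly one zero in $U$, which is simple and lies at $v+\sigma^2(\xi_*+o(1))$. Its index is the orientation of $C_aC_bC_c$, that is, the common sign of the three brackets. This equals the sign of their product, which gives Eq. (4). Covering the disc by finitely many neighborhoods $U$ proves the statements about $z$ in Theorem 2.

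### The center-of-mass definition

For an even, $2\pi$-periodic Lipschitz function $f$ and $d\ne0$, let

$$T_d[f]=\int f(k\cdot d)\,k^2\,|k|^{-1}e^{-\sigma_r^2|k|^2/2}\,d^2k,$$

where $k^2$ is the complex square. We claim that $T_d[f]$ is a negative multiple of $d^2$ if $f$ strictly decreases on $[0,\pi]$.

Since $|k|^{-1}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s|k|^2}ds$, it suffices to treat a purely Gaussian radial weight. Rotating $d$ onto the real axis extracts the factor $d^2/|d|^2$. Integrating over the transverse coordinate then leaves a positive multiple of

$$\int_{\mathbb R}f\,\gamma''=-2\int_0^\pi f'\,\Theta',$$

where $\gamma$ is a centered Gaussian and $\Theta$ is its $2\pi$-periodization. By Jacobi's product formula, $\Theta(s)$ is a positive multiple of $\prod_{j\ge1}(1+2\zeta^{2j-1}\cos s+\zeta^{4j-2})$ for some $0<\zeta<1$. Hence $\Theta'<0$ on $(0,\pi)$, and the claim follows.

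Now take any sequence with $\sigma\to0$ and $y\to y_0$, where $y_0$ is not a site. Pass to a subsequence on which a fixed cell $p$ has the largest weight. All pairs leading at $y_0$ contain $p$. Put $t_x=w_x/w_p$, and let $\tau$ be the sum of $t_x$ over the one or two partners $x$ of $p$. The remaining cells contribute $o(\tau)$ to $G_y/w_p$, uniformly in $k$. Moreover,

$$z/w_p^2=\sum_xt_xC_{px}+o(\tau).$$

If $\tau\to0$, then $|G_y|/w_p=1+\sum_x\epsilon_p\epsilon_xt_x\cos(k\cdot(x-p))+o(\tau)$. The claim with $f=\cos$ gives

$$\mu/w_p=\sum_xc_xt_xC_{px}+o(\tau)$$

with constants $c_x>0$.

Otherwise there is one partner, and $t_x\to t\in(0,1]$ on a subsequence. The function $|1+\epsilon_p\epsilon_xte^{is}|$ decreases on $[0,\pi]$ for like polarities and increases for unlike ones. By the claim, $\mu/w_p$ tends to a positive multiple of $C_{px}$.

In both cases, $z$ and $\mu$ eventually lie in a common open half-plane bounded by a line through zero. By compactness, the straight homotopy from $z$ to $\mu$ has no zero on a circle that avoids all sites, once $\sigma$ is small. This completes the proof of Theorem 2.

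### Counting active sites

We use the mass transport principle: under a translation-invariant rule, the mean amount sent per unit area equals the mean amount received.

**Number of sites.** This count is classical (see [18] for finite sets). Each cell distributes an angle $2\pi$ among Delaunay triangles, and each triangle receives $\pi$. Empty sites therefore have density $2\lambda$, and the mean Delaunay degree is six.

The occupied sites with $p$ inside correspond to the new Delaunay triangles that appear when $p$ is deleted. These triangulate the polygon of its neighbors, so there are $\deg p-2$ of them. Occupied sites thus have density $4\lambda$, and all sites together have density $6\lambda$.

**Uncorrelated polarities.** Let $s_a,s_b,s_c$ be the signs of the numbers in (3). The indicator that the site is active is

$$\tfrac14\left(1+s_as_b+s_bs_c+s_cs_a\right).$$

Under the hypothesis of Eq. (6), its conditional mean is $1/4$. Hence $n=6\lambda/4$.

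**Charge neutrality.** The charge of a site, taken as zero if it is inactive, equals

$$\frac1{4\pi}\left(\operatorname{Arg}\frac{C_b}{C_a}+\operatorname{Arg}\frac{C_c}{C_b}+\operatorname{Arg}\frac{C_a}{C_c}\right),$$

with principal arguments. The regions in which pairs $a,b,c$ lead surround the site counterclockwise, because $m_am_bm_c$ is counterclockwise. Each term belongs to the segment separating two of these regions, and it occurs with the opposite sign at the other end of that segment. By mass transport, the mean charge vanishes.

**The lower bound.** Call a Delaunay edge or triangle *pure* if its cells share one polarity. Let $e$ and $T$ be the densities of pure edges and triangles. A pure triangle has three pure edges, and any other triangle has one. Thus $2e=3T+(2\lambda-T)$, or $e=T+\lambda$.

A Delaunay edge fails to join Gabriel neighbors exactly when it faces an obtuse angle. It faces at most one, since its two opposite angles sum to less than $\pi$. (This pairing is familiar from the Morse theory of Delaunay complexes [22].) Let $n_a$ be the density of active acute triangles. The obtuse triangles whose longest edge is pure are the pure ones and the active ones. Therefore $e-g\lambda/2=(T-n_a)+n_o$, which gives

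$$n_o-n_a=(1-g/2)\,\lambda.\tag{12}$$

Neutrality implies $n\ge2\max(n_o,n_a)\ge|2-g|\lambda$. This proves Theorem 3.

### Independent mosaics

**Mixed degeneracies.** Fix the two mosaics and translate one of them. For almost every translation, no ON and OFF cell coincide, no triple containing both polarities spans a multiple of $90^\circ$, and no such quadruple lies on a circle. Indeed, each condition confines the translation to finitely many curves. For two ON and two OFF cells, this holds because each circle through the ON pair has at most two chords equal to a given vector. For independent stationary mosaics, mixed degeneracies thus have probability zero.

**Reduction to isotropy.** Both $n_a$ and $g\lambda/2$ count configurations of one polarity whose associated disc is empty of the other polarity. By independence and stationarity, the probability of this last event depends only on the radius of the disc. Both densities are thus unchanged if either mosaic is rotated.

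For the same reason, rotation almost surely creates no empty circle through four like cells or through a pure right triangle. The proof of Eq. (12) uses only empty circles, so it still applies, and $n_o$ is unchanged. The right side of Eq. (7) is unchanged as well. We may therefore rotate the two mosaics independently and uniformly.

**The density of active obtuse triangles.** After this rotation, a prescribed disc of radius $R$ with a typical OFF cell on its boundary is free of OFF cells with probability $f_-(R)=\Pr(R_->R)$. The laws of $R_\pm$ have no atoms, because Voronoi edges are straight.

Condition on the ON mosaic. An active triangle with ON cells $a,b$ and OFF cell $c$ has its circumcenter on the ON Voronoi edge between $a$ and $b$, and $c$ lies on the minor arc. Choose coordinates with $a,b=\pm i\ell$ and the center at $-s$, where $s>0$. Then

$$c=-s+Re^{i\phi},\qquad R=\sqrt{\ell^2+s^2},\qquad|\phi|<\psi,\qquad\cos\psi=s/R.$$

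The area element of $c$ is $R(\cos\phi-\cos\psi)\,d\phi\,ds$. By Campbell's formula, the expected number of such triangles with center in $ds$ is

$$2\lambda_-f_-(R)\,R\,(\sin\psi-\psi\cos\psi)\,ds.$$

Seen from $a$ or from $b$, this element subtends the angle $d\theta=\sin\psi\,ds/R$. Assign half of each triangle to each of its ON cells. The density of these triangles is then

$$2\pi\lambda_+\lambda_-\left\langle R_+^2(1-\psi_+\cot\psi_+)\,f_-(R_+)\right\rangle.$$

Adding the term with ON and OFF exchanged gives Eq. (7).

The Taylor coefficients of $1-\psi\cot\psi$ are nonnegative, so $1-\psi\cot\psi\ge\psi^2/3\ge\frac13\sin^2\psi$. Hence $R^2(1-\psi\cot\psi)\ge|a-b|^2/12$. Finally, $|a-b|$ is at least the nearest neighbor distance of the cell that emitted the shorter ray, and so at least $D$. With neutrality, this proves Eq. (8) and Theorem 4.

### Hexagonal mosaics

**Reduction to aligned lattices.** A site circle encloses no cell of at least one lattice, so its radius is at most $\max(r,r')/\sqrt3$. For $r'/r$ near one, any like cells on or inside it are therefore mutual nearest neighbors. This excludes degeneracies among like cells, and mixed degeneracies have probability zero.

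Assign each occupied site to its interior cell, and a third of each empty site to each of its three cells. The number of active sites assigned to a cell is bounded and depends only on a bounded neighborhood. In general position it is locally constant in the lattice parameters. By dominated convergence, $n/\lambda$ tends to the mean over $u$ of $\nu(u)$, the number of active sites per cell for ON lattice $L$ and OFF lattice $L+u$.

Let $H=\sqrt3/2$, and let $L$ be generated by $i$ and $H+i/2$. By symmetry, we may take $u=\chi-it$ uniform in the triangle

$$\Delta:\qquad0<t<\tfrac14,\qquad\sqrt3\,t<\chi<(1-t)/\sqrt3,$$

which has area $\sqrt3/24$. Consider the OFF cells

$$P_1=u,\qquad P_2=u+i,\qquad P_3=u-H+\tfrac i2,\qquad P_4=u-H-\tfrac i2.$$

On $\Delta$, the lines joining them to the origin have inclinations

$$\theta_1\in(-30^\circ,0),\quad\theta_2\in(60^\circ,90^\circ),\quad\theta_3\in(-60^\circ,-30^\circ),\quad\theta_4\in(30^\circ,60^\circ).$$

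Put $\beta_1=\theta_2-\theta_1$ and $\beta_2=\theta_4-\theta_3$. These are the apex angles of the triangles $0P_1P_2$ and $0P_3P_4$.

**Empty sites.** Translates and point reflections of these two triangles tile the strips between the vertical rows of cells. Their base angles are acute, so the slanted edges satisfy the local Delaunay condition. For the vertical edges we need $\beta_1+\beta_2<\pi$. We have

$$\cot\beta_1+\cot\beta_2=H-\frac{t(1-t)}\chi-\frac{1/4-t^2}{H-\chi}.$$

This is strictly concave in $\chi$ and vanishes at both ends of the allowed interval, so it is positive. The tiling is therefore the Delaunay triangulation, with one triangle of each shape per cell.

**Occupied sites.** The reflection $x\mapsto u-x$ exchanges the polarities, so it suffices to treat the cell at $0$. Its neighbors are $P_1,P_2,i,P_3,P_4,-i$. The equilateral triangle $P_1P_3P_4$ contains $0$, and its circumcircle excludes $P_2$ and $\pm i$. Deleting $0$ thus creates this triangle, the triangle $P_1P_4(-i)$, and two triangles filling the quadrilateral $P_1,P_2,i,P_3$.

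The diagonal of the quadrilateral joins $P_1$ to $i$ exactly when $i$ lies inside the circle through $P_1,P_2,P_3$, that is, when

$$\chi^2+t^2<\chi/\sqrt3-t.\tag{13}$$

The coefficient $C_{0P_j}$ has argument $2\theta_j$, and $C_{0,\pm i}=1$. We therefore assign the angle $0$ to $\pm i$. Three coefficients surround the origin exactly when the two gaps between their sorted angles are each below $90^\circ$ and sum to more than $90^\circ$. This gives Table 1.

**Table 1. The six sites per cell of two aligned hexagonal lattices.**

| Cells on the circle | Cell inside | Site exists | Site is active |
|---|---|---|---|
| $0,P_1,P_2$ | none | always | iff $\beta_1>90^\circ$ |
| $0,P_3,P_4$ | none | always | iff $\beta_2>90^\circ$ |
| $P_1,P_3,P_4$ | $0$ | always | iff $\beta_2>90^\circ$ |
| $P_1,P_4,-i$ | $0$ | always | never |
| $P_1,P_2,i$ | $0$ | if (13) holds | iff $\beta_1>90^\circ$ |
| $P_1,i,P_3$ | $0$ | if (13) holds | never |
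| $P_1,P_2,P_3$ | $0$ | if (13) fails | iff $\beta_1<90^\circ$ |
| $P_2,i,P_3$ | $0$ | if (13) fails | always |

Summing the entries gives, for almost every $u$,

$$\nu(u)=2+2\cdot\mathbf 1[\beta_2>90^\circ]-2\cdot\mathbf 1[\beta_1<90^\circ\text{ and (13) holds}].\tag{14}$$

For example, $\nu=0$ near $u=0.2-0.01i$. This is the locked pair of lattices without active sites mentioned in the Results.

**Averaging over the offset.** The condition $\beta_2>90^\circ$ is equivalent to $|u-H|<\frac12$. Its complement in $\Delta$ is the triangle with vertices $0$, $(\sqrt3-i)/4$ and $H$, minus a $30^\circ$ sector of radius $\frac12$. This complement has area $\sqrt3/16-\pi/48$. The first indicator in Eq. (14) thus has mean $\pi/(2\sqrt3)-\frac12$.

In polar coordinates $u=\varrho e^{-i\varphi}$, the second indicator selects the region

$$\sin\varphi<\varrho<\frac{\cos\varphi}{\sqrt3}-\sin\varphi,\qquad0<\varphi<\varphi_0=\arctan\frac1{\sqrt{12}}.$$

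This region lies in $\Delta$ and has area

$$\frac12\int_0^{\varphi_0}\left(\frac{\cos^2\varphi}3-\frac{2\sin\varphi\cos\varphi}{\sqrt3}\right)d\varphi=\frac{\varphi_0}{12}.$$

The second indicator thus has mean $2\varphi_0/\sqrt3$. Substituting both means into Eq. (14) gives $\langle\nu\rangle=1+(\pi-4\varphi_0)/\sqrt3$, which proves Theorem 5.
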